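# Least-Norm Proof of Condition Number Estimates for Quasi-static Darwin Model

Claude

*Autonomous unpublished manuscript*

**This study gives a short proof of the condition number estimates of Hiruma, Mifune, and Matsuo for nearly singular systems and the Darwin model. Both estimates follow by restricting the unknown of a least-norm problem to a subspace. For the diagonally scaled augmented system, it suffices to set the auxiliary unknowns to zero. The ill-conditioning estimate assumes that the kernel of the matrix lies in the near-kernel, as it does for every uniquely solvable system. The augmented estimate requires only that the diagonal scaling be defined. For a uniquely solvable Darwin model on a fixed mesh, we also prove that the scaled augmented matrix has a bounded condition number as the frequency tends to zero if and only if every discrete curl-free field is a gradient and no conductor is floating.**

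***Index Terms*—Augmented system, condition number, Darwin model, least-norm solution, nearly singular system.**

## I. Introduction

THE Darwin model describes resistive, inductive, and capacitive behavior without wave propagation, but its finite element matrices are badly conditioned [1][2]. A stabilized formulation was introduced in [3]. It is an instance of the augmented system method [4]-[6], whose effect on eddy current matrices was studied through eigenvalue continuity in [7]. Hiruma, Mifune, and Matsuo [8] explained the stabilization by two estimates. The minimum nonzero singular value of the original matrix is at most proportional to a small parameter. That of the diagonally scaled augmented matrix has an explicit lower bound in which the small factor has canceled.

First, we derive both estimates from one observation about shortest solutions. The main simplification concerns the augmented matrix. The argument in [8] determines its kernel and range, parametrizes the orthogonal complement of the kernel, and substitutes the result into a Rayleigh quotient. All three steps disappear here: setting the auxiliary unknowns to zero loses no right-hand side, and this is already the inequality. For the original matrix we use the same subspace as [8].

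We then obtain the Darwin estimates with the constants of [8]. Two qualifications are needed. The ill-conditioning estimates can fail for singular matrices, so we state the kernel hypothesis that is implicit in [8]. Also, the nonvanishing of the lower bound at zero frequency, which is asserted there without proof, can fail. We prove it in exactly the cases in which it is true.

The ingredients are classical. The block factorization of an augmented matrix appears in [9], and the restriction inequalities are forms of singular value interlacing [10]. Bounding a redundant system through one convenient representation of the solution is the idea behind stable decompositions [11]. The need for grounded conductors was noted for electroquasistatic block preconditioners in [12]. No result of these works is used in the proofs.

## II. Formulation

We fix a mesh with discrete gradient and curl matrices $G$ and $C$, so that $CG=0$. The potential is grounded, so the columns $g_i$ of $G$ are independent. The reluctivity matrix $[\nu]$ and the permittivity matrix $E=\varepsilon_0[\varepsilon_r]$ are real symmetric positive definite. The conductivity matrix $S$ is real symmetric positive semidefinite. We put $K=C^\top[\nu]C$.

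Let $s=j\omega$ with $\omega>0$, and let $Y=S+sE$. The symmetrized Darwin matrix [3][8] acts on the vector and scalar potentials $(a,\phi)$ as

$$A=\begin{bmatrix}K+sS&YG\\ G^\top Y&s^{-1}G^\top YG\end{bmatrix}.\tag{1}$$

Sections III and IV also cover the backward Euler matrix, for which $s=\omega=1/\Delta t$. We write $A=A_0+\epsilon A_1$ with $\epsilon=-s^2\varepsilon_0$, so that $|\epsilon|=\omega^2\varepsilon_0$, and set

$$A_0=\begin{bmatrix}K+sY&YG\\ G^\top Y&s^{-1}G^\top YG\end{bmatrix},\quad A_1=\begin{bmatrix}[\varepsilon_r]&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}-G\\ sI\end{bmatrix}.\tag{2}$$

Here $A_0$ is the full Maxwell matrix. Since $KG=0$, multiplication gives $A_0B=0$, which expresses gauge invariance.

## III. Methodology

### A. Restriction of the Unknown

Norms are Euclidean or spectral unless indicated. For a nonzero matrix $X$, let $\sigma^0_{\min}(X)$ be its minimum nonzero singular value, and put

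$$\kappa(X)=\|X\|/\sigma^0_{\min}(X),\qquad \ell(X)=\min_{\|v\|=1}\|Xv\|.$$

Thus $\ell(X)\le\sigma^0_{\min}(X)$, with equality when $X$ is injective.

In a singular value decomposition, the shortest solution of $Xx=\sum_{\sigma_i>0}c_iu_i$ is $\sum_{\sigma_i>0}(c_i/\sigma_i)v_i$. Hence

$$\frac1{\sigma^0_{\min}(X)}=\max_{\substack{r\in\operatorname{Ran}X\\ \|r\|=1}}\ \min_{Xx=r}\|x\|.\tag{3}$$

Now restrict $x$ to a subspace $V$ with $XV\ne\{0\}$. If $V$ contains the kernel, then every right-hand side that remains keeps all its solutions, so the maximum in (3) can only decrease. If no right-hand side is lost, then each minimum in (3) can only increase. Therefore,

$$\operatorname{Ker}X\subset V\quad\Longrightarrow\quad\sigma^0_{\min}(X)\le\sigma^0_{\min}(X|_V),\tag{4}$$

$$XV=\operatorname{Ran}X\quad\Longrightarrow\quad\sigma^0_{\min}(X)\ge\sigma^0_{\min}(X|_V).\tag{5}$$

### B. Estimation of Condition Number

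In the rest of this section, $A=A_0+\epsilon A_1$ is any real or complex $n\times n$ matrix with $\epsilon\neq0$. The matrix $B$ has independent columns and satisfies $A_0B=0$. It may depend on $\epsilon$.

For this subsection, assume that $A_1B\ne0$ and $\operatorname{Ker}A\subset\operatorname{Ran}B$. Both conditions hold if $A$ is nonsingular. On $V=\operatorname{Ran}B$ we have $A=\epsilon A_1$, so (4) gives

$$\sigma^0_{\min}(A)\le\sqrt{C_0}\,|\epsilon|,\qquad \kappa(A)\ge\sqrt{\frac{C_1}{C_0}}\,\frac1{|\epsilon|}.\tag{6}$$

Here $C_0=\sigma^0_{\min}(A_1|_V)^2$ is the least nonzero eigenvalue of $B^*A_1^*A_1By=\lambda B^*By$. The constant $C_1=\|A\|_{\mathrm F}^2/n$ is the mean of the squared singular values, and so is at most $\|A\|^2$.

These are [8, eqs. (9)-(11)]. For fixed $A_0\ne0$ and $A_1$, we have $C_0\le\|A_1\|^2$ and $C_1\to\|A_0\|_{\mathrm F}^2/n$. Thus $\kappa(A)\to\infty$ as $\epsilon\to0$.

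### C. Augmented System Method

Let $D_X$ denote the diagonal part of $X$. The augmented matrix acts on $(x,p)$, where $p$ contains the auxiliary unknowns:

$$A'=\begin{bmatrix}A&\epsilon A_1B\\ \epsilon B^\top A_1&\epsilon B^\top A_1B\end{bmatrix}.$$

Assume that its diagonal entries are nonzero. Since $AB=\epsilon A_1B$, its second block column is the first one multiplied by $B$. Diagonal scaling preserves this relation and cancels $\epsilon$ in the second block row:

$$\hat A:=D_{A'}^{-1}A'=\begin{bmatrix}M&MB\end{bmatrix},\qquad M=\begin{bmatrix}D_A^{-1}A\\ D_{B^\top A_1B}^{-1}B^\top A_1\end{bmatrix}.\tag{7}$$

The vectors $(x,p)$ and $(x+Bp,0)$ have the same image. Hence (5) applies to the subspace $p=0$, and

$$\boxed{\ \sigma^0_{\min}(\hat A)\ge\sigma^0_{\min}(M)\ge\ell(M).\ }\tag{8}$$

This is the augmented estimate. It needs no symmetry or invertibility of $A$, and no smallness of $\epsilon$.

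To put it in the form of [8], assume that $D_{A_0}$ is invertible, and let $\tilde M$ be $M$ with $D_{A_0}^{-1}A_0$ as its upper block. The triangle inequality gives

$$\sigma^0_{\min}(\hat A)\ge\ell(\tilde M)-\delta,\qquad \delta=\|D_A^{-1}A-D_{A_0}^{-1}A_0\|,\tag{9}$$

where

$$\ell(\tilde M)^2=\min_{v\ne0}\frac{\|D_{A_0}^{-1}A_0v\|^2+\|D_{B^\top A_1B}^{-1}B^\top A_1v\|^2}{\|v\|^2}.$$

For fixed $A_0$ and $A_1$ we have $\delta=O(\epsilon)$, so (9) is [8, eq. (17)] with an explicit error term.

Little is lost in (8). Put $\beta=\sqrt{1+\|B\|^2}$, so that $\|x+Bp\|\le\beta\|(x,p)\|$. Since $\hat A(x,p)=M(x+Bp)$, the definition of the norm and (3) give

$$\|\hat A\|\le\beta\|M\|,\qquad \sigma^0_{\min}(\hat A)\le\beta\,\sigma^0_{\min}(M).\tag{10}$$

Finally, suppose that $A_0$, $A_1$, and $B$ are fixed and that $\operatorname{Ran}B=\operatorname{Ker}A_0$. Then $\tilde Mv=0$ means $v=By$ with $B^\top A_1By=0$. Thus $\ell(\tilde M)>0$ exactly when $B^\top A_1B$ is nonsingular. In that case $\hat A$ and its limit $[\tilde M\ \ \tilde MB]$ both have rank $n$ for small $\epsilon$. Consequently, $\kappa(\hat A)$ has a finite limit as $\epsilon\to0$.

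## IV. Application to Darwin Model

### A. Condition Number Estimation of Darwin Model

Assume that the Darwin system is uniquely solvable. Let $\lambda_m$ and $c_0$ be the least eigenvalues of $G^\top G$ and $G^\top[\varepsilon_r]^2G$, respectively, and let $y$ be a unit eigenvector for $c_0$. Then

$$\|A_1By\|^2=c_0,\qquad \|By\|^2=\|Gy\|^2+\omega^2\ge\lambda_m+\omega^2.$$

Since $A_1B$ is injective, $C_0\le c_0/(\lambda_m+\omega^2)$. Substitution in (6) gives

$$\sigma^0_{\min}(A)\le\sqrt{\frac{c_0}{\lambda_m+\omega^2}}\,\omega^2\varepsilon_0,\qquad \kappa(A)\ge\sqrt{\frac{\lambda_m+\omega^2}{c_0}}\,\frac{\sqrt{C_1}}{\omega^2\varepsilon_0}.\tag{11}$$

These are [8, eqs. (22), (23)]. Also $C_1\ge\|K+sS\|_{\mathrm F}^2/n\to\|K\|_{\mathrm F}^2/n$ as $\omega\to0$. Hence $\kappa(A)$ grows at least like $\omega^{-2}$ whenever $K\neq0$.

### B. Augmented System of Darwin Model

For the rest of this section, assume that every $K_{ii}$ is positive, as it is for edge elements. Then the diagonal of $A'$ has no zero entry, and (8) holds at every frequency.

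By (2), $B^\top A_1=[-G^\top[\varepsilon_r]\ \ 0]$. For small $\omega^2\varepsilon_0$, inequality (9) therefore reads

$$\sigma^0_{\min}(\hat A)\ge\sqrt{\min_{v\ne0}\frac{\|D_{A_0}^{-1}A_0v\|^2+\big\|[D_{G^\top[\varepsilon_r]G}^{-1}G^\top[\varepsilon_r]\ \ 0]\,v\big\|^2}{\|v\|^2}}-O(\omega^2\varepsilon_0).\tag{12}$$

To check the error term, note that $A$ and $A_0$ differ only in the edge rows, and there by $O(\omega^2\varepsilon_0)$. The entries of these rows are bounded while $\omega$ and $\varepsilon_0$ are bounded. Their diagonal entries have real part at least $K_{ii}/2$ once $\omega^2\varepsilon_0$ is small. Hence $\delta=O(\omega^2\varepsilon_0)$, and we have obtained [8, eq. (24)].

### C. Low-Frequency Limit

It remains to decide when the bound (12) stays positive as $\omega\to0$, with all materials fixed. Call node $i$ an *air node* if $Sg_i=0$, and consider two conditions.

- **(H1)** $\operatorname{Ker}C=\operatorname{Ran}G$.
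- **(H2)** Every $\phi$ with $SG\phi=0$ is supported on the air nodes.

The equation $SG\phi=0$ makes the potential constant on each connected conductor. Thus (H2) says that no conductor is floating.

For $v=(a,\phi)$, put $e=sa+G\phi$. The three blocks of $Mv$ are

$$D_{K+sS}^{-1}(Ka+Se+sEG\phi),\qquad\left(\frac{g_i^\top Ye}{g_i^\top Yg_i}\right)_i,\qquad -D_{G^\top EG}^{-1}G^\top Ea.\tag{13}$$

At an air node, the middle quotient equals $g_i^\top Ee/g_i^\top Eg_i$. At any other node, $g_i^\top Sg_i>0$. Hence $M=M(\omega)$ extends continuously to $\omega=0$, and the square root in (12) tends to $\ell(M(0))$.

*Sufficiency.* Assume (H1) and (H2), and let $M(\omega)v=0$ for some $\omega\ge0$. Multiply $Ka+Se+sEG\phi=0$ by $e^*$, and use $G^\top K=0$ and $G^\top Ea=0$:

$$\bar s\,a^*Ka+e^*Se+s\,\phi^*G^\top EG\phi=0.$$

Each term has nonnegative real part, so $Se=0$ and $Ka+sEG\phi=0$.

If $\omega>0$, multiplication by $G^\top$ gives $G^\top EG\phi=0$. If $\omega=0$, then $e=G\phi$, so (H2) confines $\phi$ to the air nodes, where $(G^\top EG\phi)_i=0$ by (13). In both cases $\phi^*G^\top EG\phi=0$, and hence $\phi=0$. Now $Ka=0$, so $a=G\psi$ by (H1), and $G^\top Ea=0$ forces $a=0$.

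Thus $\ell(M(\omega))$ is continuous and positive for all $\omega\ge0$. In particular, the bound (12) has a positive limit. By (8) and (10), for every finite $\bar\omega$,

$$\sup_{0<\omega\le\bar\omega}\kappa(\hat A)\le\max_{0\le\omega\le\bar\omega}\frac{\beta\|M(\omega)\|}{\ell(M(\omega))}<\infty.\tag{14}$$

For $\omega>0$ the argument used only (H1). In this range $\operatorname{Ker}M=\operatorname{Ker}A$, because $B^\top A=\epsilon B^\top A_1$. Thus (H1) also guarantees the unique solvability assumed in (11).

*Necessity.* If (H1) fails, take $a\neq0$ in $\operatorname{Ker}C$ that is $E$-orthogonal to $\operatorname{Ran}G$. Then $M(0)(a,0)=0$.

If (H2) fails, take $\phi$ with $SG\phi=0$ that is nonzero at some node other than an air node. Change its air values so that $(G^\top EG\phi)_i=0$ at every air node. This is possible because $G^\top EG$ is positive definite, and it does not alter $SG\phi$. Then $M(0)(0,\phi)=0$.

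In either case $\ell(M(0))=0$, so the bound (12) tends to zero. If $A$ is nonsingular for $\omega>0$, then (10) gives $\sigma^0_{\min}(\hat A)\le\beta\,\ell(M)\to0$. Since $\hat A$ has unit diagonal, $\|\hat A\|\ge1$, and so $\kappa(\hat A)\to\infty$.

Therefore, **for a uniquely solvable Darwin model, $\kappa(\hat A)$ stays bounded as $\omega\to0$ if and only if (H1) and (H2) hold.** This statement concerns the condition number on a fixed mesh. It does not contradict the iteration counts reported in [8], since a few small singular values need not slow a Krylov solver appreciably.

## V. Analytical Examples

The following examples show that the qualifications above cannot simply be dropped. We take $\epsilon>0$, and in the Darwin examples $s=j\omega$ and $\varepsilon_0=1$.

*The kernel hypothesis.* Let

$$A=\begin{bmatrix}0&1&\epsilon\\1&0&0\\\epsilon&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

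Then $C_0=1$, but both nonzero singular values equal $\sqrt{1+\epsilon^2}$, so (6) fails.

Likewise, take $K=S=0$, $G=(1,0)^\top$, and $E=\begin{bmatrix}1&1\\1&2\end{bmatrix}$ in (1). This matrix is singular, and $\sigma^0_{\min}(A)=(\sqrt{1+8\omega^2}-1)/2\sim2\omega^2$. The bound in (11) would be asymptotic to $\sqrt2\,\omega^2$.

*Sharpness and the error term.* Let $A_0=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, $A_1=I$, and $B=\frac14(1,1)^\top$. Then $\sigma^0_{\min}(A)=\epsilon$ and $C_0=1$. The vectors $(1,\pm1)^\top$ diagonalize both $M^*M$ and $BB^*$, and we find

$$\sigma^0_{\min}(\hat A)=\ell(M)=\frac{2+\epsilon}{1+\epsilon}<2=\ell(\tilde M).$$

Thus the singular value bounds in (6) and (8) are attained, and an error term is necessary in (9).

*A floating conductor.* Consider a triangle with one grounded vertex, in which only the opposite edge conducts:

$$G=\begin{bmatrix}1&0\\-1&1\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&1&-1\end{bmatrix},\quad [\nu]=1,\quad E=I,\quad S=\operatorname{diag}(0,1,0).$$

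Condition (H1) holds, so $A$ is nonsingular, but (H2) fails. For $a=0$ and $\phi=(1,1)^\top$, formula (13) gives

$$\|Mv\|^2=2\omega^2+\frac{2\omega^2}{1+4\omega^2}\le2\omega^2\|v\|^2.$$

Since $\beta^2=4+\omega^2$, inequality (10) yields $\sigma^0_{\min}(\hat A)\le\omega\sqrt{8+2\omega^2}$, which tends to zero with the frequency.
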